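# The Limit of Variance Reduction in Smoothing with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the smallest asymptotic variance of an estimator whose bias must agree, uniformly over a Sobolev-type class, with that of a given linear smoother, such as a smoothing spline that does not undersmooth. The covariates are independent with a common known distribution, and the regression function is estimated up to an additive constant. The errors are Gaussian and independent of the covariates, with a known covariance matrix $\Sigma$ that may be singular. The bound is governed by $\kappa=\operatorname{tr}(\Sigma+\rho I)^{-1}$, where $\rho$ is itself Pinsker's risk at information $\kappa$. This can be smaller than the Fisher information $\operatorname{tr}\Sigma^{-1}$ by a power of the sample size. We also show that $\rho$ is the minimax risk, including its constant. On $\Sigma$ we assume only that $\rho\to0$ and that the diagonal of $\rho(\Sigma+\rho I)^{-1}$ is small in a weighted average. The second condition cannot be dropped. Both hold for every stationary error process with an almost everywhere positive spectral density.

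**Keywords:** Variance reduction; smoothing splines; clustered/longitudinal data; Pinsker's constant; approximate message passing.

## 1 Introduction

We determine how far variance reduction can be taken in nonparametric regression with correlated errors. Cheng et al. (2007) lower the variance of a local linear estimator by recombining its values at nearby points, while keeping its leading bias term. Paige et al. (2007) apply this device to smoothing splines, including the generalized least squares (GLS) spline, which already gains from within-cluster correlation. Their work raises the question of how much variance must remain after every such device has been used.

For independent, identically distributed covariates and Gaussian errors with covariance $\Sigma$, the natural guess is the Cramér–Rao bound, with information $\operatorname{tr}\Sigma^{-1}$. The guess fails under strong correlation. To exploit correlation one must predict errors from residuals, and residuals contain the error of the fitted curve. Under a random design that error acts as added white noise, whose variance is the risk $\rho$. This suggests the pair of equations
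$$\kappa=\operatorname{tr}(\Sigma+\rho I)^{-1},\qquad \rho=\text{Pinsker's risk at information }\kappa .$$

We prove that these equations are asymptotically exact, provided that $\rho\to0$ and that the information is spread over many observations (assumption (iv) below). The design distribution, the smoothness class and $\Sigma$ are taken as known, and the loss ignores the additive constant. We show that: (a) at the bias of a linear smoother $D$ that does not undersmooth, the least possible maximal variance is $\operatorname{tr}(D^TD)/\kappa$; (b) the minimax risk is $\rho\{1+o(1)\}$; and (c) both bounds hold for all estimators and are attained by estimators linear in the responses.

For clusters of fixed size and nonsingular covariance, the information $\operatorname{tr}\Sigma^{-1}$ appears in Wang (2003) and Lin et al. (2004), and Chen et al. (2008) study linear minimax efficiency. Exact constants for white noise and independent errors go back to Pinsker (1980), Nussbaum (1985) and Speckman (1985). Efromovich (1999) and Yang (2001) treat dependent errors under a random design, in regimes where the shape of the curve is estimated at the rate for independent errors. Pathak et al. (2024) give a variational formula for the minimax risk in general random linear models, up to a constant factor. We know of no exact constant in the regime where correlation changes the rate.

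Equations of the above type are familiar for design matrices with independent or Gaussian entries; see Tse and Hanly (1999), Donoho et al. (2013), Dicker (2016) and, for correlated samples, Atanasov et al. (2024). Here, in contrast, a whole row of the design matrix is a function of one covariate value. Our estimator is a pseudo-observation iteration like that of Lin et al. (2004), with the memory term of approximate message passing (Donoho et al., 2009; Rangan, 2011) and a coarse-to-fine start as in Krieg (2019). Its analysis draws on the moment method of Bayati et al. (2015) and on row and column norm estimates in the manner of Buchholz (2001). Brailovskaya and van Handel (2024) prove universality for general sums of independent random matrices, with logarithmic factors that we need to avoid.

In section 2, we give the model and assumptions. In section 3, we construct the pseudo-observations and compute their first two moments. In section 4, we prove the variance bound, and in section 5 we obtain the minimax constant. In section 6, we apply both to clustered and stationary errors.

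## 2 Smoothers and Effective Information

Consider the model
$$Y_j=\theta(X_j)+\epsilon_j,\quad j=1,\dots,n,\qquad \theta=\beta_0+\sum_{l\ge1}\beta_l\phi_l .\tag{1}$$
The $X_j$ are independent with distribution $P$, and $\epsilon\sim N(0,\Sigma)$ is independent of them. The matrix $\Sigma=\Sigma_n$ is nonnegative definite. The level $\beta_0$ is unrestricted, and we estimate $\beta=(\beta_l)_{l\ge1}$. We assume that

(i) the $\phi_l$ are orthonormal in $L_2(P)$, have mean zero, and satisfy $\sum_{l\le k}\phi_l(x)^2\le C_0k$ for all $k$ and $x$;

(ii) $\beta\in\Theta=\{\beta:\sum_l\gamma_l\beta_l^2\le1\}$, where $\gamma_l>0$ and $\gamma_l\sim(\mu l)^{2\alpha}$ for some $\alpha,\mu>0$.

The basis and the $\gamma_l$ do not depend on $n$. Expectations are over both design and errors, and $\operatorname{Var}\hat\beta=E\|\hat\beta-E\hat\beta\|^2$ is the integrated variance. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $P_k$ for the projection on the coordinates $l\le k$, and $\Phi=\{\phi_l(X_j)\}_{j,l}$.

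The main example is the class underlying the $p$th order smoothing spline. Let $P$ have a continuous positive density $f$ on $[0,1]$, and require
$$\int(\theta-\beta_0)^2f+\int\{\theta^{(p)}\}^2\le L^2.$$
Take for $\phi_l$ the centered eigenfunctions of the roughness penalty in $L_2(f)$. Their eigenvalues satisfy the classical Weyl law $\lambda_l\sim(\pi l/\int f^{1/2p})^{2p}$; see Speckman (1985). Thus (ii) holds with $\alpha=p$ and $\mu=\pi/(L^{1/p}\int f^{1/2p})$. Assumption (i) follows by applying the Sobolev inequality $\|g\|_\infty^2\le C\{k\|g\|^2+k^{1-2p}\|g^{(p)}\|^2\}$ on the span of $\phi_1,\dots,\phi_k$. The population smoothing spline is the operator $\operatorname{diag}\{(1+\lambda\lambda_l)^{-1}\}$. Periodic Sobolev classes in any dimension, with uniform design, also satisfy (i) and (ii).

For $u>0$, Pinsker's smoother is
$$S(u)=\operatorname{diag}\Big[\big(1-\{\gamma_lu/(2\alpha+1)\}^{1/2}\big)_+\Big].$$
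It is supported on the first $Cu^{-1/2\alpha}$ coordinates. Put
$$c_*=\frac{\alpha(2\alpha+1)^{1/2\alpha}}{(\alpha+1)\mu},\qquad w_*=\frac{2\alpha}{2\alpha+1}.$$
The definition, and Riemann sums as $u\to0$, give
$$\sup_\Theta\|\{I-S(u)\}\beta\|^2\le(1-w_*)u,\quad \operatorname{tr}S(u)\sim c_*u^{-1/2\alpha},\quad \operatorname{tr}S(u)^2\sim w_*c_*u^{-1/2\alpha}.\tag{2}$$

Define $\rho=\rho_n$ as the positive root of
$$\rho\operatorname{tr}(\Sigma+\rho I)^{-1}=c_*\rho^{-1/2\alpha}.\tag{3}$$
There is exactly one root, since the left side is positive, continuous and nondecreasing. Set
$$\kappa=\operatorname{tr}(\Sigma+\rho I)^{-1},\qquad A^\circ=\rho(\Sigma+\rho I)^{-1},\qquad d=\operatorname{tr}A^\circ=\rho\kappa .$$
Equation (3) says that $\rho=(c_*/\kappa)^{2\alpha/(2\alpha+1)}$, which is Pinsker's risk when each coefficient is observed with variance $1/\kappa$. Our assumptions on the covariance are

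(iii) $\rho\to0$, or equivalently $d\to\infty$;

(iv) $\Delta=\sum_j(A^\circ_{jj})^2\big/\sum_jA^\circ_{jj}\to0$.

To interpret (iv), add white noise of variance $\rho$ to the errors. Then $\rho/A^\circ_{jj}$ is the variance of the $j$th perturbed error given all the others. So (iv) says that most of the information comes from observations for which this variance is large compared with the risk.

## 3 Equivalent Pseudo-Observations

We first remove the level and a few highly informative observations. Let $\delta=\Delta^{1/4}$ and $J=\{j:A^\circ_{jj}>\delta\}$, so that $|J|\le\Delta^{1/2}d=o(d)$. Let $\Pi$ project on the orthogonal complement of $(A^\circ)^{1/2}\operatorname{span}\{\mathbf 1,e_j:j\in J\}$, where the $e_j$ are the unit vectors of $\mathbb R^n$. Define
$$A=(A^\circ)^{1/2}\Pi(A^\circ)^{1/2},\qquad r=\operatorname{tr}A,\qquad v=r^{-1}\operatorname{tr}A^2\in[0,1].$$
Since $A^\circ-A$ has rank $o(d)$,
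$$0\le A\le A^\circ\le I,\quad A\mathbf 1=0,\quad \max_jA_{jj}\le\delta,\quad r\sim d,\quad A(\Sigma+\rho I)A=\rho A.\tag{4}$$

Write $\epsilon=\Sigma^{1/2}\xi$ with $\xi\sim N(0,I)$, and put
$$M=r^{-1/2}A^{1/2}\Phi,\qquad F=\rho^{-1/2}A^{1/2}\Sigma^{1/2}.$$
The matrix $I-A^\circ-F^TF=\rho^{-1}\Sigma^{1/2}(A^\circ-A)\Sigma^{1/2}$ lies between $0$ and $I$ and has rank $o(r)$. Together with (4), this gives
$$\|F\|\le1,\qquad \operatorname{tr}(AFF^T)=r(1-v),\qquad \|I-F^TF\|_F^2=rv+o(r).\tag{5}$$

Let $S_1,S_2,\dots$ be diagonal matrices of finite rank with entries in $[0,1]$, and with $S_m=0$ for $m\ge m_0$. Start from $b_{m_0}=0$ and $z_{m_0}=0$. For $m=m_0-1,\dots,0$, compute
$$\begin{aligned}z_m&=A\{Y-\Phi b_{m+1}+r^{-1}(\operatorname{tr}S_{m+1})z_{m+1}\},\\ \tilde\beta_m&=b_{m+1}+r^{-1}\Phi^Tz_m,\qquad b_m=S_m\tilde\beta_m\quad(m\ge1\text{ only for }b_m).\end{aligned}\tag{6}$$
The *pseudo-observations* are $\tilde\beta=\tilde\beta_0$. Only finitely many of their coordinates will be used. We also define the predictor $\hat\xi=\rho^{-1}\Sigma^{1/2}z_0$ of $\xi$. With $w_m=r^{-1}\operatorname{tr}S_m^2$, let
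$$R(\beta)=\sum_{m\ge1}v^{m-1}w_1\cdots w_{m-1}\big\{\|(I-S_m)\beta\|^2+\rho(1-v)w_m\big\}.\tag{7}$$

**Proposition 1** *Assume (i)–(iv) and fix $C_1\ge1$. Suppose that $S_m$ is supported on the first $C_1r2^{-m/2\alpha}$ coordinates, and that $D=DP_{C_1r}$ with $\|D\|\le1$. Let $\beta\in\ell_2$ and $\Lambda\ge1$ satisfy $\|(I-S_m)\beta\|^2\le\Lambda\rho2^m$ for all $m\ge1$. Then, uniformly in these choices,*
$$\|ED(\tilde\beta-\beta)\|^2=o(\Lambda\rho),\tag{8}$$
$$E\|D(\tilde\beta-\beta)\|^2=r^{-1}\|D\|_F^2\{vR(\beta)+(1-v)\rho\}+o(\Lambda\rho),\tag{9}$$
$$E\|\xi-\hat\xi\|^2=r\{v+(1-v)R(\beta)/\rho\}+o(\Lambda r).\tag{10}$$

For fixed $n$, the statistics involved are linear in $Y$ with bounded coefficients, so their second moments are continuous in $\beta\in\ell_2$. We may therefore suppose that $\beta$ has finite support and that $\Phi$ has finitely many columns. No bound will depend on their number.

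The proof rests on a lemma about traces of the form
$$V=\operatorname{tr}\{(M^TH_1M)D_1(M^TH_2M)D_2\cdots(M^TH_qM)D_q\}.\tag{11}$$
Here the $H_a$ and $D_a$ are nonrandom, and $\|H_a\|\le1$. For $a<q$ we require $\|D_a\|\le1$ and $D_a=P_{k_a}D_aP_{k_a}$ with $1\le k_a\le C_1r$. The last matrix $D_q$ is arbitrary. Call the $2q$ occurrences of $M$ and $M^T$ *letters*, and the $2q$ matrices $H_a,D_a$ *links*.

Expand $V$ in the entries of $\Phi$ and apply the moment–cumulant formula. This gives $EV=\sum_\pi V_\pi$, where $\pi$ ranges over the partitions of the letters that have no singletons.

Suppose that $\pi$ is a pairing. Since $E\Phi_{jl}\Phi_{j'l'}=1\{j=j',l=l'\}$, each pair joins the $H$-links adjacent to its two letters, and also the adjacent $D$-links. The links are thereby arranged in closed *loops*, and $V_\pi$ is $r^{-q}$ times a product of traces, one for each loop. The trace is that of the product of the links in the loop, some of them transposed, with $A^{1/2}H_aA^{1/2}$ in place of $H_a$.

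**Lemma 1** *The following bounds hold, where $C$ depends only on $C_0,C_1$, and $C_q$ also on $q$.*

*(a) Let $\mathcal I\subset\{2,\dots,q-1\}$ be any set of indices $a$ for which the two letters of $M^TH_aM$ do not form a block of $\pi$. Then*
$$|V_\pi|\le(Cq)^{4q}\|D_q\|_1\prod_{a\in\mathcal I}\{\max(k_{a-1},k_a)/r\}^{1/2}.$$

*(b) If $\pi$ has a block of size at least three, then $|V_\pi|\le C_q\delta^{1/2}\|D_q\|_1$.*

*(c) If $\pi$ is a pairing with $\ell$ loops, then $|V_\pi|\le C_qr^{\ell-q-1}\|D_q\|_1$.*

**Proof of Lemma 1.** In (c), the loop containing $D_q$ contributes at most $\|D_q\|_1$ in absolute value. Any other loop of $D$-links contributes at most $C_1r$, and a loop of $H$-links at most $\operatorname{tr}A=r$. This proves (c).

For (a) and (b), the singular value decomposition reduces the problem to $D_q=gh^T$ with unit vectors $g,h$. Then $V=h^T(M^TH_1M)D_1\cdots(M^TH_qM)g$.

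A joint cumulant of $b$ entries of $\Phi$ vanishes unless they lie in one row. In that case it is a linear combination, with total absolute weight at most $b^{2b}$, of products of moments. Each such product is a single expectation over independent $U_1,\dots,U_b\sim P$, with each basis function evaluated at one of the $U$'s.

Hence $V_\pi$ is a linear combination, with total absolute weight at most $(2q)^{4q}$, of integrals of the following kind. Each block carries a variable $\omega=(j,U_1,\dots,U_b)$, integrated against counting measure times $P^b$. Each letter of the block is replaced by
$$N(\omega)=r^{-1/2}A^{1/2}e_j\phi(U)^T$$
or its transpose, where $\phi=(\phi_l)$ and $U$ is one of $U_1,\dots,U_b$.

We evaluate such an integral from right to left. The first letter met in a block *opens* it, by introducing its variable. The last letter *closes* it, by integrating that variable out. The other letters *continue* it. At each stage we have a vector-valued function of the open variables, which we measure in $L_2$.

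Consider a letter adjacent to a link $D_a$ with $a<q$. We may replace $N$ by $NP_k$, where $k=k_a$. We have
$$\int\|Nx\|^2d\omega=\|x\|^2,\qquad \int\|P_kN^Ty\|^2d\omega\le\frac kr\|y\|^2,\qquad \|NP_k\|^2\le\frac{C_0\delta k}r.$$
Closing with a matrix is the adjoint of opening with its transpose. The norms of the steps are therefore bounded as follows.

| Letter | Opens | Continues | Closes |
|---|---|---|---|
| $M$ | $1$ | $(C_0\delta k/r)^{1/2}$ | $(k/r)^{1/2}$ |
| $M^T$ | $(k/r)^{1/2}$ | $(C_0\delta k/r)^{1/2}$ | $1$ |

The rightmost letter is an opening $M$, and the leftmost is a closing $M^T$. These two steps have norm at most one without any truncation. Thus every step has norm at most $C$. A block of size at least three has a continuing letter, which proves (b).

Now let $a\in\mathcal I$. The table gives the factor claimed in (a), unless in $M^TH_aM$ the letter $M$ opens a block and $M^T$ closes a different one. In that case let $y(i,\cdot)$ be the current function of the variable being closed, with the other variables held fixed. Put $Q_i=E\{\phi(U)y(i,\cdot)^T\}$ and $B=A^{1/2}H_aA^{1/2}$. The two steps produce the function
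$$(j,U')\mapsto r^{-1}\sum_iB_{ij}Q_i\phi(U').$$
Its squared norm is
$$r^{-2}\sum_j\Big\|\sum_iB_{ij}Q_i\Big\|_F^2\le r^{-2}\sum_i\|Q_i\|_F^2\le r^{-2}\|y\|^2,$$
by $\|B\|\le1$ and Bessel's inequality. Since $r^{-1}\le(k_a/r)^{1/2}$ for $r\ge1$, (a) follows. $\square$

**Proof of Proposition 1.** First we solve the recursion. Put $S_0=D$, and define
$$x_0=-D(\tilde\beta-\beta),\qquad x_{2m}=\beta-b_m\quad(m\ge1),$$
$$x_{2m+1}=r^{-1/2}A^{1/2}\{Y-\Phi b_{m+1}+r^{-1}(\operatorname{tr}S_{m+1})z_{m+1}\}.$$
Let $Z_{2m}=-S_mM^T$ and $Z_{2m+1}=M$. Let $g_0=0$, $g_{2m}=(I-S_m)\beta$ for $m\ge1$, and $g_{2m+1}=(\rho/r)^{1/2}F\xi$. Because $EM^TM=I$ and $EMS_mM^T=r^{-1}(\operatorname{tr}S_m)A$, recursion (6) becomes
$$x_i=g_i+Z_ix_{i+1}-E(Z_iZ_{i+1})x_{i+2}.$$

Its solution is $x_a=\sum_{i\ge a}W_{a,i}g_i$, where $W_{a,a}=I$ and $W_{a,i}$ is formed as follows. In the word $Z_a\cdots Z_{i-1}$, choose a collection of disjoint adjacent pairs, replace each chosen pair by minus its expectation, and sum over all collections. In particular,
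$$-D(\tilde\beta-\beta)=\sum_{i\ge1}W_{0,i}g_i,\qquad \xi-\hat\xi=(I-F^TF)\xi-(r/\rho)^{1/2}\sum_{i\ge2}F^TW_{1,i}g_i.\tag{12}$$
We treat both sums together, writing $T_i$ for $W_{0,i}g_i$ in the first and $F^TW_{1,i}g_i$ in the second.

If $i$ and $i'$ have different parities, then $E\langle T_i,T_{i'}\rangle=0$, because $E\xi=0$. Otherwise, averaging over $\xi$ leads to a trace (11) made of two words joined by two *end links*. One end link is $D^TD$ or $FF^T$. The other is $g_ig_{i'}^T$ for even indices, and $FF^T$, with a factor $\rho/r$, for odd indices.

In the even case we take $D_q=g_ig_{i'}^T$. In the odd case we rotate the trace so that $D_q$ is $(\rho/r)D^TD$ for the first sum, or $(\rho/r)S_1$ for the second. In all cases $\|D_q\|_1\le C\Lambda\rho2^{\max(i,i')/2}$.

Replacing an adjacent pair by its expectation selects the partitions that have this pair as a block. By inclusion–exclusion, therefore,
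$$E\langle T_i,T_{i'}\rangle=\pm\sum_{\pi\text{ admissible}}V_\pi ,\tag{13}$$
where $\pi$ is *admissible* if none of its blocks consists of two adjacent letters of the same word. The sign is positive when $i=i'$.

Next we bound the long words. Let $i=i'\in\{2m,2m+1\}$ with $m\ge1$, so that $q\le2m+1$. For $2\le a\le m-2$, the factor $M^TM$ between $S_a$ and $S_{a+1}$ occurs twice, and Lemma 1(a) applies to both occurrences. There are at most $(2q)^{2q}$ partitions. Hence
$$E\|T_i\|^2\le\Lambda\rho(Cm)^{Cm}2^m\prod_{a=2}^{m-2}2^{-a/2\alpha}\le\Lambda\rho(C'm)^{C'm}2^{-m^2/4\alpha}.\tag{14}$$
After division by $\Lambda\rho$, these bounds are free of $n$ and have summable square roots. They also bound each individual $|V_\pi|$. By Minkowski's inequality, it is enough to evaluate (13) for fixed $i$ and $i'$.

By Lemma 1(b) and (c), every partition contributes $o(\Lambda\rho)$, except for pairings with at least $q+1$ loops. In an admissible pairing, only an end link can form a loop by itself. As there are $2q$ links, having $q+1$ loops forces both end links to be loops by themselves, and all other loops to have length two.

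It follows that the first letters of the two words are paired. Suppose that their $a$th letters are paired, so that the links following them lie in one loop. If exactly one word ended there, an end link would share its loop with another link, which is impossible. If neither word ends, these two links make up the whole loop, and so the next letters are paired. By induction, $i=i'$ and every letter is paired with its counterpart in the other word.

For this pairing, the loops contribute $\|D\|_F^2$, $\operatorname{tr}S_a^2=rw_a$, $\operatorname{tr}A^2=rv$ or $\operatorname{tr}(AFF^T)=r(1-v)$. In the first sum of (12), the value for $i=1$ is $r^{-1}\|D\|_F^2(1-v)\rho$. The values for $i=2m$ and $i=2m+1$ add up to $r^{-1}\|D\|_F^2v$ times the $m$th term of (7). This proves (9). In the second sum they add up to $1-v$ times that term, so that
$$E\Big\|\sum_{i\ge2}F^TW_{1,i}g_i\Big\|^2=(1-v)R(\beta)+o(\Lambda\rho).$$

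It remains to consider $E\langle h,T_i\rangle$ in the first sum, for a nonrandom $h$ with $\|h\|^2=\Lambda\rho$, and $(\rho/r)^{1/2}E\langle(I-F^TF)\xi,T_i\rangle$ in the second. Each is either zero or of the form (13) with a single word and a single end link. An admissible pairing then has at most $q$ loops, so each is $o(\Lambda\rho)$ for fixed $i$. Large $i$ are controlled by (14), (5) and the Cauchy–Schwarz inequality. This proves (8) and, with (5), also (10). $\square$

## 4 Minimum Variance Estimators for a Prescribed Bias

Let $D=D_n$ be nonrandom linear operators on $\ell_2$ such that
$$\sup_n\|D\|<\infty,\qquad \lim_{K\to\infty}\limsup_{n\to\infty}d^{-1}\|D(I-P_{Kd})\|_F^2=0.\tag{15}$$
This is the sense in which $D$ must not undersmooth. It implies $\|D\|_F^2/\kappa=O(\rho)$. The population smoothing spline satisfies (15) whenever $\lambda/\rho$ is bounded away from zero. So does the spline followed by any uniformly bounded linear operation. We say that an estimator $\hat\beta$ *has the bias of $D$* if
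$$\sup_{\beta_0\in\mathbb R,\ \beta\in\Theta}\|E\hat\beta-D\beta\|^2=o(\rho).\tag{16}$$
From now on, suprema over $\Theta$ include the supremum over $\beta_0$.

**Theorem 1** *Assume model (1), conditions (i)–(iv), and (15). Every estimator with the bias of $D$ satisfies*
$$\sup_\Theta\operatorname{Var}\hat\beta\ \ge\ \frac{\operatorname{tr}(D^TD)}{\operatorname{tr}(\Sigma+\rho I)^{-1}}+o(\rho).\tag{17}$$
*Let $\tilde\beta$ be computed from (6) with $S_m=S(\rho2^{(m-t)_+})$. If $t=t_n$ and $K=K_n$ tend to infinity sufficiently slowly, then $\hat\beta=DP_{Kr}\tilde\beta$ has the bias of $D$ and attains equality in (17).*

**Remark** The attaining estimator is linear in $Y$. Its bias and variance are therefore the same for any errors that are independent of the design and have mean zero and covariance $\Sigma$.

**Remark** The reductions of Cheng et al. (2007) and Paige et al. (2007) concern the leading bias term at a fixed smooth function. Condition (16) protects the bias over the whole class.

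The lower bound uses a prior under which (6) nearly computes the posterior mean. Fix $K\ge2$ so large that, for large $n$, $S(\rho)$ is supported on the first $k=\lfloor Kr\rfloor$ coordinates. Fix $\eta\in(0,1)$, and let
$$S=(1-\eta)S(\rho)+(\eta/K)P_k=\operatorname{diag}(s_l),\qquad \tau_l=\frac\rho r\,\frac{s_l}{1-s_l}.$$
Then $\operatorname{tr}S\sim r$, and $\eta/K\le s_l\le1-\eta/2$ for $l\le k$. Under the prior, $\beta_l=\tau_l^{1/2}\zeta_l$ for $1\le l\le k$, where $\zeta\sim N(0,I_k)$ is independent of $(X,\xi)$. The other coefficients, including $\beta_0$, are zero.

Let $\bar E$ denote expectation including the prior, and let $b^*=\bar E(\beta\mid X,Y)$. We write $o_*(1)$ for a quantity whose absolute value has $\lim_{t\to\infty}\limsup_{n\to\infty}$ equal to zero, with $K$ and $\eta$ fixed.

**Lemma 2** *Compute $\tilde\beta$ with $S_1=\dots=S_t=S$ and $S_m=0$ for $m>t$. For uniformly bounded $D=DP_k$,*
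$$\bar E\|D(\tilde\beta-\beta)\|^2=\|D\|_F^2/\kappa+o_*(\rho).\tag{18}$$
*Moreover,*
$$\bar E\|S\tilde\beta-b^*\|^2=o_*(\rho),\qquad \bar E\|\beta-b^*\|^2\sim\rho.\tag{19}$$
*Given $K$ and $\chi>0$, if $\eta$ is small enough, then $\sum_l\gamma_l\beta_l^2>1+\chi$ has prior probability at most $e^{-cr}$ for some $c>0$ and all large $n$.*

**Proof of Lemma 2.** Apply Proposition 1 conditionally on $\beta$, with $\Lambda=1+\|\beta\|^2/\rho$, which has bounded prior mean. Let $w=r^{-1}\operatorname{tr}S^2\le1-\eta/2+o(1)$. We have
$$\bar E\|(I-S)\beta\|^2=(\rho/r)\sum_ls_l(1-s_l)=\rho\{1-w+o(1)\}.$$
Hence
$$\bar ER(\beta)=\rho(1-vw)\sum_{m=1}^t(vw)^{m-1}+(vw)^t\bar E\|\beta\|^2+o(\rho)=\rho+o_*(\rho).$$
Now (9) gives (18), and (10) gives $\bar E\|\xi-\hat\xi\|^2=r+o_*(r)$.

Put $\hat\zeta_l=\tau_l^{-1/2}s_l\tilde\beta_l$ for $l\le k$. Then
$$\zeta_l-\hat\zeta_l=(1-s_l)\zeta_l-\{(r/\rho)s_l(1-s_l)\}^{1/2}(\tilde\beta_l-\beta_l).$$
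By (18), and by (8) for the cross term,
$$\bar E\|\zeta-\hat\zeta\|^2=\sum_{l\le k}\{(1-s_l)^2+s_l(1-s_l)\}+o_*(r)=k-r+o_*(r).$$
Thus $(\hat\zeta,\hat\xi)$ predicts $(\zeta,\xi)$ with total mean squared error $k+o_*(r)$.

Given $X$, the data are $n$ linear functions of the standard normal vector $(\zeta,\xi)\in\mathbb R^{k+n}$. The posterior covariance of that vector is therefore a projection of rank at least $k$, whether or not $\Sigma$ is singular. By Pythagoras' theorem, the mean squared distance from $(\hat\zeta,\hat\xi)$ to the posterior mean is $o_*(r)$. Since $\tau_l\le2\rho/(\eta r)$, this proves the first part of (19).

Next, (8) and (18) give
$$\bar E\|\beta-S\tilde\beta\|^2=(\rho/r)\sum_l\{s_l(1-s_l)+s_l^2\}+o_*(\rho)=\rho+o_*(\rho).$$
The second part of (19) follows, because $b^*$ does not depend on $t$.

Finally, let $s_l^\circ$ be the entries of $S(\rho)$. For $l\le k$,
$$\tau_l\le\frac\rho r\,\frac{s_l^\circ+\eta}{(1-\eta)(1-s_l^\circ)}.$$
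Also $\rho\gamma_l=(2\alpha+1)(1-s_l^\circ)^2$ when $s_l^\circ>0$, and $\rho\gamma_l\le C_K$ for all $l\le k$. By (2),
$$\sum_l\gamma_l\tau_l\le\frac{1+C_K'\eta+o(1)}{1-\eta},\qquad \max_l\gamma_l\tau_l=O(1/r).$$
Bernstein's inequality for $\sum_l\gamma_l\tau_l\zeta_l^2$ gives the last assertion. $\square$

**Proof of Theorem 1.** We may assume that $\|D\|\le1$. First we consider the proposed estimator with $t$ and $K$ fixed. By (2), Proposition 1 applies to every $\beta\in\Theta$ with $\Lambda=1$.

For $m\le t$ we have $w_m\to w_*$. The first $t$ terms of (7) therefore add up to at most
$$\rho(1-vw_*)\sum_{m=1}^t(vw_*)^{m-1}+o(\rho)\le\rho+o(\rho).$$
For $m>t$ we have $w_m\le C2^{-(m-t)/2\alpha}$ and $\|(I-S_m)\beta\|^2\le\rho2^{m-t}$. The remaining terms thus add up to at most $C\rho w_*^t+o(\rho)$, with $C$ independent of $t$. From (8), (9) and the definition of $\Theta$,
$$\sup_\Theta\operatorname{Var}\hat\beta\le(1+Cw_*^t)\|D\|_F^2/\kappa+o(\rho),\qquad \sup_\Theta\|E\hat\beta-D\beta\|^2\le CK^{-2\alpha}\rho+o(\rho).$$
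Letting $t$ and $K$ increase slowly proves (16) and the upper bound on the variance.

Next we prove (17). Let $\hat\beta$ satisfy (16), and put $U=\hat\beta-D\beta$. On any subsequence along which (17) fails, $\sup_\Theta E\|U\|^2=O(\rho)$, so we may assume this bound. By (16), it suffices to bound $\sup_\Theta E\|U\|^2$ from below.

Project $\hat\beta$ on the ball of radius $1+\sup_\Theta\|D\beta\|$ about the origin. For $\beta\in\Theta$ this does not increase $\|U\|$, and it changes the mean by at most $E(\|U\|1\{\|U\|>1\})=O(\rho)$. Thus (16) is preserved, and we may assume that $\hat\beta$ is bounded.

Fix $\chi>0$, and use primes for the quantities defined from $\gamma_l'=(1+\chi)\gamma_l$. Monotonicity in (3) gives
$$\rho/(1+\chi)\le\rho'\le\rho,\qquad \kappa\le\kappa'\le(1+\chi)\kappa,\qquad A^\circ/(1+\chi)\le A^{\circ\prime}\le A^\circ.\tag{20}$$
So (iii) and (iv) hold for the primed problem. Fix a large $K$, and take the prior, $S$, $k$ and $\tilde\beta$ of Lemma 2 for that problem, with $\eta$ small. The prior gives probability at most $e^{-cd}$ to the complement of $\Theta$. Since $\hat\beta$ and $\bar E\|\beta\|^4$ are bounded, and $\rho\asymp d^{-2\alpha}$, it follows that
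$$\bar E\|U\|^2\le\sup_\Theta E\|U\|^2+o(\rho),\qquad \bar E\|\bar E(U\mid\beta)\|^2=o(\rho).\tag{21}$$

Let $D_k=DP_k$ and $G=\hat\beta-D_k\tilde\beta$, so that $U=G+D_k(\tilde\beta-\beta)$ under the prior. The vector $G$ is a function of the data. By (18) and (21), $\limsup_n\rho^{-1}\bar E\|G\|^2$ stays bounded as $t\to\infty$. By (8) and (21), $\bar E\|\bar E(G\mid\beta)\|^2=o(\rho)$.

On the first $k$ coordinates,
$$\tilde\beta-\beta=S^{-1}(S\tilde\beta-b^*)+S^{-1}(b^*-\beta)+(S^{-1}-I)\beta .$$
Apply $D_k$ and take the expected inner product with $G$. The first term contributes $o_*(\rho)$, by (19). The second contributes zero, because $b^*-\beta$ has mean zero given the data. The third contributes $o(\rho)$, because it is a function of $\beta$ with mean square $O(\rho)$. Therefore
$$\bar E\|U\|^2\ge\bar E\|D_k(\tilde\beta-\beta)\|^2+o_*(\rho)=\|D_k\|_F^2/\kappa'+o_*(\rho).$$
The left side does not depend on $t$. Use (20) and (21), then let $K\to\infty$ using (15), and finally let $\chi\to0$. This proves (17). $\square$

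## 5 Minimax Estimators

We now optimize over the bias as well. Let
$$\mathcal R_n=\inf_{\hat\beta}\sup_\Theta E\|\hat\beta-\beta\|^2,$$
where the infimum is over all estimators.

**Theorem 2** *Assume model (1) and conditions (i)–(iv). Then $\mathcal R_n\sim\rho$, where $\rho$ solves (3). This risk is attained by $S(\rho)\tilde\beta$, with $\tilde\beta$ as in Theorem 1.*

**Remark** Condition (iv) cannot be omitted. Take $\Sigma=0$ and the spline class with $p=3$, $L=1$ and $f=1$. Then $\rho=7\{3/(4\pi n)\}^6<0.00130\,n^{-6}$.

Divide $[0,1]$ into $\lfloor n/6\rfloor$ equal cells. On each, place a rescaled copy of $\psi(x)=x^3(1-x)^3$ with an independent random sign. Since $\int(\psi''')^2/\int\psi^2=61776$, the class permits $\int\theta^2\sim(6/n)^6/61776$. The expected fraction of empty cells tends to $e^{-6}$, and the data carry no information on their signs. Centering lowers the Bayes risk by at most the contribution of one cell. Hence $\liminf n^6\mathcal R_n\ge6^6e^{-6}/61776>0.00187$, and $\liminf\mathcal R_n/\rho>1.4$.

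**Remark** The same constant holds for the whole function $\theta$, in $L_2(P)$ loss, if there are weights $a\in\mathbb R^n$ with
$$a^T\mathbf 1=1,\qquad a^T\Sigma a=o(\rho),\qquad \|a\|^2d\log d\to0.$$
To see this, let $\hat\beta$ be the projection of $S(\rho)\tilde\beta$ on $\Theta$. It is bounded and supported on the first $k\asymp d$ coordinates. The estimator $a^T(Y-\Phi\hat\beta)$ of $\beta_0$ has error
$$a^T\epsilon+a^T\Phi(I-P_k)\beta+\langle P_k\Phi^Ta,\beta-\hat\beta\rangle .$$
The first two terms have mean square $o(\rho)$. By (i) and the bounded differences inequality, $\|P_k\Phi^Ta\|$ is sub-Gaussian with scale $k^{1/2}\|a\|$. Splitting according to whether $\|P_k\Phi^Ta\|^2$ exceeds $Ck\|a\|^2\log d$, with $C$ large, shows that the third term also has mean square $o(\rho)$.

**Proof of Theorem 2.** Apply Theorem 1 with $D=S(\rho)$. By (2) and (3), the squared bias is at most $(1-w_*)\rho+o(\rho)$ and the variance is at most $w_*\rho+o(\rho)$, uniformly over $\Theta$. This gives the upper bound.

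For the lower bound, we may restrict attention to estimators with values in the bounded closed convex set $\Theta$. Use the prior for the primed problem from the proof of Theorem 1. As in (21), the complement of $\Theta$ contributes $o(\rho)$ to the average risk. By (19) and (20),
$$\mathcal R_n\ge\bar E\|\beta-b^*\|^2+o(\rho)\ge\frac{\rho}{1+\chi}+o(\rho).$$
Since $\chi>0$ is arbitrary, the theorem follows. $\square$

## 6 Clustered/Longitudinal and Stationary Models

We keep model (1) and assumptions (i) and (ii). By Jensen's inequality, the left side of (3) is at least $n\rho/(\rho+n^{-1}\operatorname{tr}\Sigma)$. So (iii) holds whenever the average error variance is bounded, as it is in all the cases below.

**Corollary 1** *Suppose that the data consist of independent clusters.*

*(a) If the average error variance is bounded and the eigenvalues of $\Sigma$ are bounded away from zero, then Theorems 1 and 2 hold with $\kappa\sim\operatorname{tr}\Sigma^{-1}$, for arbitrary cluster sizes.*

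*(b) Suppose that there are $N$ clusters of size $m$, each with covariance $\sigma^2(I-m^{-1}\mathbf 1\mathbf 1^T)$ for a fixed $\sigma>0$. If $m\to\infty$, however slowly, then Theorems 1 and 2 hold. If also $m=o(N^{2\alpha})$, then $\mathcal R_n\sim(c_*/N)^{2\alpha}$.*

For $N$ clusters with a common precision matrix $(\sigma^{jk})$, part (a) gives $\kappa\sim N\sum_j\sigma^{jj}$. This is the quantity in the GLS spline variance formula of Lin et al. (2004). In part (b) the errors sum to zero within each cluster, and the Fisher information is infinite.

**Proof of Corollary 1.** In (a), suppose that $\Sigma\ge cI$. Then $A^\circ_{jj}\le\rho/c\to0$, and $(1+\rho/c)^{-1}\Sigma^{-1}\le(\Sigma+\rho I)^{-1}\le\Sigma^{-1}$.

In (b), $A^\circ_{jj}\le1/m+\rho/\sigma^2\to0$, and (3) reads
$$N\Big\{1+\frac{(m-1)\rho}{\sigma^2+\rho}\Big\}=c_*\rho^{-1/2\alpha}.$$
Thus $\rho\le(c_*/N)^{2\alpha}$. If $m=o(N^{2\alpha})$, then $m\rho\to0$, and the result follows. $\square$

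**Corollary 2** *Suppose that $\operatorname{Cov}(\epsilon_j,\epsilon_k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{i(j-k)\omega}h(\omega)\,d\omega$, where $h$ is fixed, integrable and positive almost everywhere. Then Theorems 1 and 2 hold.*

*Suppose in addition that $h$ is bounded, is bounded away from zero outside each neighborhood of the origin, and satisfies $h(\omega)\sim c|\omega|^{2a}$ as $\omega\to0$, with $c>0$ and $a>1/2$. Then*
$$\mathcal R_n\sim\left\{\frac{2a\sin(\pi/2a)\,c^{1/2a}\,c_*}{n}\right\}^{2a\alpha/(a+\alpha)}.\tag{22}$$

**Proof of Corollary 2.** The inverse of a compression of a positive operator is at most the compression of its inverse. Applied to multiplication by $h+\rho$, this gives
$$A^\circ_{jj}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{\rho}{h(\omega)+\rho}\,d\omega .\tag{23}$$
The right side tends to zero by dominated convergence, which proves (iv).

Under the additional assumptions, put $b=(\rho/c)^{1/2a}$ and substitute $\omega=bx$. The right side of (23) is asymptotic to
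$$\frac b{2\pi}\int_{-\infty}^\infty\frac{dx}{1+|x|^{2a}}=\frac b{2a\sin(\pi/2a)} .$$
This bounds $d/n$ from above. Since $d\to\infty$, it also shows that $nb\to\infty$.

For the matching lower bound, let $0\le\psi\le1$ be smooth and nonzero, with compact support in $(0,1)$. Let $y_\omega$ be the vector with entries $\psi(j/n)e^{ij\omega}$. Since $(2\pi)^{-1}\int_{-\pi}^\pi y_\omega y_\omega^*\,d\omega\le I$, the Cauchy–Schwarz inequality gives
$$d\ge\frac{\|y_0\|^2}{2\pi}\int_{-\pi}^\pi\frac{\rho}{h_n(\omega)+\rho}\,d\omega,\qquad h_n(\omega)=\frac{y_\omega^*\Sigma y_\omega}{\|y_0\|^2}.$$
The function $h_n$ is the periodic convolution of $h$ with a probability density. Summation by parts bounds this density on $[-\pi,\pi]$ by $C_qn(1+n|\omega|)^{-q}$, for every $q$. As $h(\omega)\le C|\omega|^{2a}$ and $nb\to\infty$, it follows that $h_n(bx)/\rho\to|x|^{2a}$ for each $x$.

Apply Fatou's lemma and let $\int\psi^2\to1$. We obtain $d\sim nb/\{2a\sin(\pi/2a)\}$. Substitution in (3) gives (22). $\square$

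For example, let the errors be first differences of white noise with variance $\sigma^2$. Then $a=1$ and $c=\sigma^2$, so that
$$\mathcal R_n\sim(2\sigma c_*/n)^{2\alpha/(\alpha+1)}.$$
For the cubic spline class this is of order $n^{-4/3}$, compared with $n^{-4/5}$ for independent errors. The Fisher information $\operatorname{tr}\Sigma^{-1}$ is of order $n^2$, while the information $\kappa$ that can be used uniformly over the class is of order $n^{5/3}$.
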